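# Thresholding Beats Rank Reduction: The Optimum of the Relaxed Low-Rank Mechanism on Gaussian Workloads

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Low-Rank Mechanism of Yuan et al. answers a batch $W$ of linear queries under $\epsilon$-differential privacy through a decomposition $BL$ with $\|W-BL\|_F\le\gamma$. The tolerance $\gamma$ was introduced to permit decompositions of smaller rank. We determine how much it can gain on random workloads. Let $W$ be a $d\times n$ standard Gaussian matrix, and allow $L$ up to $r\ge d$ rows, where $d\to\infty$, $\log n=o(d)$ and $\min\{r,d^2\}\log d=o(n)$. We find the optimal noise, with its leading constant, for every fixed ratio $\gamma/\sqrt{nd}$. It is attained by soft thresholding the query coefficients. Up to $\gamma\approx0.68\|W\|_F$, giving up a constant fraction of the rank is strictly suboptimal. For Gaussian workloads with correlated queries, no decomposition asymptotically beats thresholding run with a 13% larger tolerance. The main tool is a sharp inequality that holds in every dimension. Among dictionaries of any size with a given Frobenius norm, above an explicit level, a scaled orthonormal basis minimizes the expected Lasso objective of a standard Gaussian vector.

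## 1. INTRODUCTION

Differential privacy [8] protects individuals by randomizing the statistics released about them. When many linear queries are known in advance, it often pays to measure a different set of queries and to reconstruct the requested answers from those measurements [12]. The *Low-Rank Mechanism* (LRM) of Yuan et al. [21] does so by writing the workload matrix as $W\approx BL$. On a database $x$, it adds Laplace noise to $Lx$ and multiplies the result by $B$.

The decomposition is chosen by a non-convex program, Formula (8) of [21], which minimizes the noise subject to $\|W-BL\|_F\le\gamma$. The reason given for the tolerance is that $BL$ can then have smaller rank than $W$. The value of the program is not analyzed for $\gamma>0$, and $\gamma$ is tuned by experiment. This leaves open how much the relaxation can gain, even with a perfect solver, and how the tolerance should be spent.

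Consider $d$ queries with independent standard Gaussian coefficients. One way to spend the tolerance is *rank reduction*: discard some queries and answer the rest exactly. Another is *soft thresholding*: keep every query, but move each coefficient toward zero by a fixed amount. Thresholding lowers the sensitivity at first order in $\gamma$, whereas rank reduction gains only at second order. Table 1 compares the two.

| $\gamma/\Vert W\Vert_F$ | 0.1 | 0.2 | 0.4 | 0.6 |
|---|---|---|---|---|
| Rank reduction | 0.97 | 0.88 | 0.59 | 0.26 |
| Soft thresholding | 0.77 | 0.57 | 0.28 | 0.10 |

**Table 1: Limiting noise, relative to $\gamma=0$, computed from the formulas of Section 4**

The program allows much more than these two options. It may use far more measurements than queries, and each column of $L$ may depend nonlinearly on the whole workload. We prove that, on a sufficiently large domain, this freedom gains nothing: the last row of Table 1 is the global optimum. Under the growth conditions of Section 3.2, our results are as follows.

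- For independent Gaussian queries, we determine the value of the relaxed program for every relative tolerance (Theorem 1).
- For correlated Gaussian queries, which include the *WRelated* benchmark of [21], we determine it up to a factor $2/\sqrt\pi$ in the tolerance (Theorem 2).
- For independent Gaussian queries and data of bounded Euclidean norm, with the bound above an explicit level, we determine the least total error, bias included (Theorem 3).

The lower bounds cover every decomposition within the stated size limit. They are not lower bounds for arbitrary private mechanisms.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 presents the thresholded decomposition and its optimality. Section 5 develops the lower bound, and Section 6 concludes. All proofs are in Appendix A.

## 2. RELATED WORK

Section 2.1 covers bounds for decomposition mechanisms. Section 2.2 covers the geometry and the techniques on which we build.

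### 2.1 Bounds for Decomposition Mechanisms

Li et al. [12] introduced the matrix mechanism. Li and Miklau [13] bounded its error from below through the singular values of the workload. On a $d\times n$ Gaussian workload their bound has order $d^2$, while the optimum in our regime has order $d^3$. Edmonds, Nikolov and Ullman [9] proved optimality results for factorizations with Euclidean sensitivity, which is the notion suited to Gaussian noise. Hardt and Talwar [11] gave volume bounds for general $\epsilon$-private mechanisms.

Recent work on Laplace noise concentrates on exact factorizations of the prefix-sum workload. Arkhipov and Kalinin [1] improved the constants in the upper bound. Bhowmik and Hasan [5] proved a lower bound of matching order, and Lin, Mirrokni and Woodruff [14] proved a nearly matching one. The exponent $2/3$ in our formulas is the one in the nuclear quasi-norm used in [5]. These results do not give the leading constant for our workloads or its dependence on $\gamma$.

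### 2.2 Polytopes and Dictionaries

Decomposing a workload amounts to covering its columns by a polytope with short vertices, as in the vertex index of Bezdek and Litvak [4]. The polar of this polytope is an intersection of slabs. Vaaler [18] and Ball and Pajor [3] bounded the volume of such intersections from below, and Zwierzyński [22] recently extended Vaaler's theorem to surface area. These are the closest precedents we know for Theorem 4, which makes the cube extremal for the mean squared distance to a Gaussian point.

Soft thresholding and the Lasso come from [7, 17]. Our passage from a Gaussian vector to finitely many columns is a standard net argument, as in [10, 19]. Proving sharp inequalities along the heat flow is an established method [2, 6]. The additional idea here is to give each slab its own one-dimensional heat flow, with a clock that measures accumulated objective value.

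## 3. PRELIMINARIES

### 3.1 Relaxed Decompositions

A decomposition of $W\in\mathbb R^{m\times n}$ with inner dimension $r$ is a pair $B\in\mathbb R^{m\times r}$, $L\in\mathbb R^{r\times n}$. We call the columns $b_i$ of $B$ *atoms*. Put $\Delta(L)=\max_j\sum_i|L_{ij}|$. LRM adds independent Laplace noise of scale $\Delta(L)/\epsilon$ to $Lx$, so its expected squared error is

$$\frac2{\epsilon^2}\,\mathrm{cost}(B,L)+\|(W-BL)x\|_2^2,\qquad \mathrm{cost}(B,L)=\|B\|_F^2\,\Delta(L)^2. \tag{1}$$

Let $\mathrm{OPT}_r(W,\gamma)$ be the infimum of the cost over decompositions with inner dimension at most $r$ and $\|W-BL\|_F\le\gamma$. We allow $r=\infty$. Rescaling so that $\Delta(L)\le1$ shows that this is the value of Formula (8) of [21].

### 3.2 Gaussian Workloads

A *Gaussian workload* is $W=CG$, where $C\in\mathbb R^{m\times d}$ has rank $d$ and $G\in\mathbb R^{d\times n}$ has independent standard Gaussian entries. Conditioned on $C$, the *WRelated* workload of [21] has this form.

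Projecting $B$ onto the range of $C$ increases neither the cost nor the residual, and the law of $G$ is rotation invariant. After scaling, we may therefore take $C=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$ with $1=\sigma_1\ge\dots\ge\sigma_d>0$.

All asymptotic statements assume

$$d\to\infty,\qquad \log n=o(d),\qquad \min\{r,d^2\}\log d=o(n). \tag{2}$$

This covers the default $r=1.2d$ of [21] when $n\gg d\log d$, and unrestricted $r$ when $n\gg d^2\log d$. Some such condition is needed, because $L=I$ has cost about $nd$. *With high probability* means with probability tending to 1.

We use Gaussian concentration in the following form. A 1-Lipschitz function of a standard Gaussian vector has variance at most 1, and it exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

### 3.3 Soft Thresholding

Write $\mathrm{soft}_\tau(t)=\mathrm{sign}(t)(|t|-\tau)_+$. Let $\xi$ be a standard Gaussian variable, $g$ a standard Gaussian vector in $\mathbb R^d$, and $c=\sqrt{2/\pi}$. For $\tau\in[0,\infty]$, define

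$$p=\Pr(|\xi|>\tau),\quad \alpha=\mathbb E(|\xi|-\tau)_+,\quad \zeta=\mathbb E(|\xi|-\tau)_+^2,\quad \rho=\mathbb E\min\{\xi^2,\tau^2\}.$$

Thus $\alpha$ is the mean size of a thresholded coefficient, and $\rho$ is the mean square of what was removed. For finite $\tau$ and $q=ce^{-\tau^2/2}$, direct integration gives

$$\alpha=q-\tau p,\quad \zeta=p-\tau\alpha,\quad \rho=1-\zeta-2\tau\alpha,\quad p'=-q,\quad \alpha'=-p,\quad \zeta'=-2\alpha. \tag{3}$$

Sampford's inequality [15] states that $q/p\ge(3\tau+\sqrt{\tau^2+8})/4$. Equivalently,

$$p^2\le 2\alpha^2+\tau\alpha p. \tag{4}$$

We have $\zeta>\tau\alpha$ near 0, and (4) gives $\zeta\le\tau\alpha$ at $\tau=1$. Let $\tau_*$ be the smallest positive solution of $\zeta=\tau\alpha$, and put $\delta_*=\rho(\tau_*)$. Numerically, $\tau_*\approx0.925$ and $\delta_*\approx0.468$.

## 4. THRESHOLDED DECOMPOSITION

Algorithm 1 thresholds each row of $G$ and then balances $B$ against $L$. The small parameter $\eta$ keeps the row weights bounded.

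**Algorithm 1** Thresholded Decomposition

1. Input: $C$, $G$, thresholds $\tau_1,\dots,\tau_d\in[0,\infty]$, and $\eta\in(0,1)$.
2. Set $\beta_a=(\sigma_a(\alpha(\tau_a)+\eta))^{1/3}$ for each $a$.
3. Return $B=\mathrm{diag}(\beta_a)$ and $L_{aj}=\sigma_a\,\mathrm{soft}_{\tau_a}(G_{aj})/\beta_a$.

DEFINITION 1. *Threshold Profile*
*For $R\ge0$, let*

$$F(R)=\min\Big\{\sum_a(\sigma_a\alpha(\tau_a))^{2/3}\ :\ \tau_a\in[0,\infty],\ \sum_a\sigma_a^2\rho(\tau_a)\le R\Big\}.$$

LEMMA 1. *(a) If $0\le R'\le R$, then $F(R)\le F(R')\le F(R)+d^{2/3}(R-R')^{1/3}$.*

*(b) Assume (2), and let $\gamma\ge0$ depend arbitrarily on $d$. With suitable parameters, and with high probability, Algorithm 1 satisfies $\|W-BL\|_F\le\gamma$ and $\mathrm{cost}(B,L)^{1/3}\le F(\gamma^2/n)+o(d)$.*

### 4.1 Optimality Analysis

For $0\le\delta\le1$, define

$$H(\delta)=\begin{cases}\alpha(\tau)^2,\ \text{ where }\rho(\tau)=\delta, & \delta\le\delta_*,\\[4pt] \alpha(\tau_*)^2\Big(\dfrac{1-\delta}{1-\delta_*}\Big)^3, & \delta>\delta_*.\end{cases}$$

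THEOREM 1. *Assume (2). Let $W=G$ and $\gamma^2=\delta nd$, with $\delta\in[0,1]$ fixed. The following hold with high probability.*

*(a) If $r\ge d$, then $\mathrm{OPT}_r(W,\gamma)=(H(\delta)+o(1))\,d^3$.*

*(b) If $0<\delta<\delta_*$ and $r\le(1-\theta)d$ for a fixed $\theta>0$, then, with $\rho(\tau)=\delta$,*

$$\mathrm{OPT}_r(W,\gamma)\ge\Big(1+\theta\,\frac{\zeta(\tau)-\tau\alpha(\tau)}{3\tau\alpha(\tau)}-o(1)\Big)^3H(\delta)\,d^3 .$$

The fraction in (b) is positive, so the optimum has two phases. Up to $\gamma\approx\sqrt{\delta_*}\,\|W\|_F\approx0.68\|W\|_F$, one should keep every query and raise a common threshold. Beyond that point, one can hold the threshold at $\tau_*$ and discard queries.

For small $\delta$, we have $H(\delta)=2/\pi-2c\sqrt\delta+O(\delta)$. Rank reduction alone, which uses only the thresholds $0$ and $\infty$, gives $(2/\pi)(1-\delta)^3$ in place of $H(\delta)$.

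THEOREM 2. *Assume (2) and $r\ge d$. Let $W=CG$ with $\sigma_1=1$, and let $\gamma\ge0$ depend arbitrarily on $d$. With high probability,*

$$F\Big(\frac{4\gamma^2}{\pi n}\Big)-o(d)\ \le\ \mathrm{OPT}_r(W,\gamma)^{1/3}\ \le\ F\Big(\frac{\gamma^2}{n}\Big)+o(d).$$

Thus Algorithm 1 with tolerance $2\gamma/\sqrt\pi<1.13\gamma$ matches or beats every decomposition with tolerance $\gamma$, up to an additive $o(d^3)$. The two bounds meet when $\gamma=o(\sqrt{nd})$, where the optimum is $\frac2\pi(\sum_a\sigma_a^{2/3})^3+o(d^3)$. This is consistent with the insensitivity to small $\gamma$ reported in [21].

### 4.2 Total Error

Theorem 3 of [21] bounds the bias in (1) through the Euclidean norm of the data. The next result gives the best guarantee of that kind.

THEOREM 3. *Assume (2), $r\ge d$ and $W=G$. Suppose that $\Lambda=\epsilon^2X^2n/(2d^3)$ is a constant with $\Lambda\ge\alpha(\tau_*)/\tau_*\approx0.207$. Let $\tau$ solve $\alpha(\tau)=\Lambda\tau$. With high probability, the infimum over decompositions of inner dimension at most $r$ of the largest error (1) over real $x$ with $\|x\|_2\le X$ is*

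$$(1+o(1))\,nX^2\Pr(|\xi|\le\tau).$$

*Thresholding every coefficient at $\tau$ attains this value.*

## 5. THE LOWER BOUND

We first replace the $n$ columns by one Gaussian vector, and then prove inequalities for that vector.

DEFINITION 2. *Residual and Lasso Value*
*For a matrix $B$ with $d$ rows, let*

$$R(B)=\mathbb E\min_{\|z\|_1\le1}\|Cg-Bz\|_2^2,\qquad \phi_B(x)=\min_z\Big\{\|z\|_1+\tfrac12\|x-Bz\|_2^2\Big\}.$$

LEMMA 2. *Assume (2), and fix $K,\eta>0$. With high probability, every decomposition $(B,L)$ with inner dimension at most $r$ and cost at most $Kd^3$ admits a matrix $B'$ with at most $r$ columns such that*

$$\|B'\|_F^2\le\mathrm{cost}(B,L),\qquad \sqrt{R(B')}\le\frac{\|W-BL\|_F}{\sqrt n}+3\eta\sqrt d .$$

The remaining statements of this section are not asymptotic and place no limit on the number of atoms.

THEOREM 4. *Let $B$ have $d$ rows and rank $k$. For $0<\tau\le\tau_*$, with $\alpha$ and $\zeta$ evaluated at $\tau$,*

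$$2\,\mathbb E\,\phi_B(g)\ \ge\ d-k(\zeta-\tau\alpha)-\tau^3\alpha\,\|B\|_F^2 .$$

*Equality holds for $B=I/\tau$. Hence $I/\tau$ minimizes $\mathbb E\,\phi_B(g)$ among all $B$ with $\|B\|_F^2\le d/\tau^2$.*

By convex duality,

$$\phi_B(x)=\max_{y\in K_B}\Big\{\langle x,y\rangle-\tfrac12\|y\|_2^2\Big\},\qquad K_B=\{y:|\langle b_i,y\rangle|\le1\text{ for all }i\}. \tag{5}$$

So $d-2\,\mathbb E\,\phi_B(g)=\mathbb E\,\mathrm{dist}(g,K_B)^2$. Theorem 4 thus says that, under the Frobenius constraint, the cube $[-\tau,\tau]^d$ is farthest from a Gaussian point in mean square.

LEMMA 3. *For every $C$ with $\sigma_1=1$ and every $B$, we have $\|B\|_F^{2/3}\ge F(4R(B)/\pi)-2$.*

Both results follow by comparing each atom with the one-dimensional problem in which it acts alone. For $t>0$, let $\tau$ be the unique solution of $t=(1-\zeta(\tau))/(2\tau^2)$, and define

$$\omega(t)=\frac{p(\tau)}{1-p(\tau)},\qquad \omega(0)=0,\qquad J(t)=\int_0^t\omega(s)\,ds .$$

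LEMMA 4. *(a) $J(t)\le\pi t^2/4$ for all $t\ge0$.*

*(b) Fix $0<\tau\le\tau_*$, and put $t_0=(1-\zeta)/(2\tau^2)$ and $\nu=\tau\alpha/(\zeta(1-p))-1$. Then $0\le\nu\le1$, and*

$$J(t)\le\frac{\zeta}{2\tau^2}\Big(\frac t{t_0}\Big)^{2+\nu}\qquad\text{for all }t\ge0 .$$

LEMMA 5. *Let $0\prec\Sigma\preceq I$, and let $B$ have nonzero atoms. There is a matrix $Z\succeq0$ with the following property. For every orthonormal basis $e_1,\dots,e_d$ and all $w_1,\dots,w_d\in[0,\frac12]$, the vectors $y_a=Z^{1/2}e_a$ satisfy*

$$\mathbb E\,\phi_B(\Sigma^{1/2}g)\ge\frac12\mathrm{tr}(Z\Sigma)+\sum_a\Big[w_a(1-\|y_a\|^2)-\sum_i\langle y_a,b_i\rangle^2\,\frac{J(w_a\|b_i\|^2)}{\|b_i\|^4}\Big].$$

Lemma 5 is the central step. Its proof removes the Gaussian variance gradually while a penalty grows inside each slab of $K_B$. A rank-one trace inequality shows that the growth of each penalty pays for the obstruction caused by its slab, however the slabs are arranged.

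## 6. CONCLUSION

For independent Gaussian queries in the regime (2), the relaxed LRM program has an explicit optimum. A better solver or a larger inner dimension cannot improve on soft thresholding, and reducing the rank helps only when the tolerance is very large. For correlated queries with $\gamma$ of order $\sqrt{nd}$, we have not determined the exact value. We conjecture that the factor $4/\pi$ in Theorem 2 can be removed. The relaxed program with unrestricted $r$ and $n=O(d^2\log d)$ is also outside our results.

# APPENDIX

## A. PROOFS

The proofs appear in order of dependence.

*Lemma 1:*

PROOF. (a) Monotonicity is clear. Take thresholds that are optimal for $R$. If necessary, lower them continuously to thresholds $\tau_a'$ with $\sum_a\sigma_a^2\rho(\tau_a')=R'$. Since $(u-v)^2\le u^2-v^2$ for $u\ge v\ge0$,

$$\alpha(\tau_a')-\alpha(\tau_a)=\mathbb E\big[\min\{|\xi|,\tau_a\}-\min\{|\xi|,\tau_a'\}\big]\le\sqrt{\rho(\tau_a)-\rho(\tau_a')}.$$

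By subadditivity of $t^{2/3}$ and Hölder's inequality, the objective rises by at most

$$\sum_a\big[\sigma_a^2(\rho(\tau_a)-\rho(\tau_a'))\big]^{1/3}\le d^{2/3}(R-R')^{1/3}.$$

(b) Fix $\eta$ and any thresholds, and put $A=\sum_a(\sigma_a\alpha(\tau_a))^{2/3}$. Then $\|B\|_F^2\le A+\eta^{2/3}d$.

The $\ell_1$ norm of a column of $L$ has mean at most $A$. It is $\eta^{-1/3}\sqrt d$-Lipschitz in the corresponding column of $G$. Hence $\Delta(L)\le A+\eta^{2/3}d$, except with probability $ne^{-\eta^2d/2}=o(1)$. On this event, $\mathrm{cost}(B,L)^{1/3}\le A+\eta^{2/3}d$.

Now use thresholds that are optimal for $R'=(\gamma/\sqrt n-\eta\sqrt d)_+^2$. If $R'=0$, then $BL=W$. Otherwise $\|W-BL\|_F$ is 1-Lipschitz in $G$ and has mean at most $\sqrt{nR'}$, so it is at most $\gamma$ with high probability.

If $\gamma^2\ge4nd$, then $R'\ge d$ and $A=0$. Otherwise $\gamma^2/n-R'\le4\eta d$, and (a) gives $A\le F(\gamma^2/n)+(4\eta)^{1/3}d$. Let $\eta\to0$ slowly. □

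*Lemma 2:*

PROOF. Rescale so that $\Delta(L)\le1$ and $\|B\|_F^2=\mathrm{cost}(B,L)$. Replace each atom of norm at most $\eta\sqrt d$ by zero, and round all other entries toward zero to multiples of $\eta$. Call the result $B'$. Its Frobenius norm is no larger than that of $B$. Each atom moves by at most $\eta\sqrt d$, so

$$\|W-B'L\|_F\le\|W-BL\|_F+\eta\sqrt{nd}.$$

At most $r'=\min\{r,Kd^2/\eta^2\}$ atoms survive. Ignoring zero columns, there are at most $(1+2\sqrt{Kd^3}/\eta)^{dr'}=e^{o(nd)}$ possibilities for $B'$.

For a fixed $B'$, let $g_j$ be the columns of $G$ and put

$$T=\Big(\sum_j\min_{\|z\|_1\le1}\|Cg_j-B'z\|_2^2\Big)^{1/2}.$$

This is a 1-Lipschitz function of $G$ with $\mathbb ET^2=nR(B')$. Hence $T\ge\sqrt{nR(B')}-1-\eta\sqrt{nd}$, except with probability $e^{-\eta^2nd/2}$. A union bound makes this hold for all $B'$ at once. Since $T\le\|W-B'L\|_F$, the lemma follows for large $d$. □

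*Lemma 4:*

PROOF. For $\vartheta>0$, let $h_\vartheta(x)=\max_{|y|\le\vartheta}\{xy-y^2/2\}$, the Huber function. With $\tau=\vartheta/\sqrt s$,

$$\mathbb E\,h_\vartheta(\sqrt s\,\xi)=\frac s2(1-\zeta(\tau)),\qquad \frac d{ds}\,\mathbb E\,h_\vartheta(\sqrt s\,\xi)=\frac{1-p(\tau)}2. \tag{6}$$

Take $\vartheta=1$. Then $t=(1-\zeta)/(2\tau^2)$ increases from $0$ to $\infty$ with $s=\tau^{-2}$, which shows that $\omega$ is well defined. Moreover $d(s/2-t)/dt=p/(1-p)$, so $J(t)=s/2-t=\zeta/(2\tau^2)$. Therefore

$$E(\tau):=\frac{d\log J}{d\log t}=\frac{p(1-\zeta)}{(1-p)\zeta}=1+\frac{\tau\alpha}{\zeta(1-p)} .$$

We claim that $E$ is nondecreasing in $\tau$. By (3), this is equivalent to $q\zeta(1-\zeta)\le2\alpha p(1-p)$. Since $1-\zeta=1-p+\tau\alpha$ and $\tau q\le1-p$, we have $q(1-\zeta)\le(1-p)(q+\alpha)$. By (3) and (4),

$$\zeta(q+\alpha)=(p-\tau\alpha)(2\alpha+\tau p)=2\alpha p+\tau(p^2-2\alpha^2-\tau\alpha p)\le2\alpha p .$$

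This proves the claim. As $t$ decreases with $\tau$, it follows that $\log J$ is concave in $\log t$.

As $\tau\to0$, we have $1-p\sim c\tau$ and $1-\zeta\sim2c\tau$. Hence $E\to2$ and $J(t)/t^2\to\pi/4$. So $E\ge2$ everywhere, $J(t)/t^2$ is nondecreasing, and (a) follows.

The bound in (b) is the tangent to the concave function at $t_0$, whose slope is $E(\tau)=2+\nu\ge2$. It remains to show that $E(\tau_*)\le3$. At $\tau_*$ we have $\zeta=\tau\alpha$ and $p=2\tau\alpha$. The Cauchy–Schwarz inequality $\alpha^2\le p\zeta$ then gives $\tau_*\ge1/\sqrt2$. This exceeds the median $0.674\ldots$ of $|\xi|$. Thus $p(\tau_*)<1/2$, and $E(\tau_*)=1+1/(1-p(\tau_*))<3$. □

*Lemma 5:*

PROOF. Put $u_i=b_i/\|b_i\|$ and $\vartheta_i=1/\|b_i\|$. For $w\in[0,\frac12]$, let

$$\omega_i=\omega(w\|b_i\|^2),\qquad N_w=I+\sum_i\omega_i\,u_iu_i^T .$$

*Step 1: one penalty per atom.* For $w>0$, define

$$\psi_i(w,x)=\mathbb E\,h_{\vartheta_i}\big(x+\sqrt{s_i(w)}\,\xi\big),$$

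where $s_i(w)$ is chosen so that $\psi_i(w,0)=w$. By (6), $s_i$ is well defined and smooth. Below, primes denote derivatives in the second argument.

The function $\psi_i'$ maps $\mathbb R$ onto $(-\vartheta_i,\vartheta_i)$. The second derivative $\psi_i''=\Pr(|x+\sqrt{s_i}\,\xi|\le\vartheta_i)$ is positive. It is largest at $x=0$, where it equals $1/(1+\omega_i)$ by (6). The heat equation and $\psi_i(w,0)=w$ give

$$\partial_w\psi_i(w,x)=\psi_i''(w,x)/\psi_i''(w,0).$$

For $|y|\le\vartheta_i$, define

$$k_i(w,y)=\sup_x\{xy-\psi_i(w,x)\}+w-y^2/2 .$$

This function is continuous in $y$ and smooth for $|y|<\vartheta_i$. Its derivative $k_i'$ is infinite at the endpoints. At $y=\psi_i'(w,x)$, we have $k_i''=1/\psi_i''(w,x)-1$. Thus $\ell_i:=k_i''-\omega_i$ is nonnegative, and

$$\partial_wk_i=1-\frac{\psi_i''(w,x)}{\psi_i''(w,0)}=\frac{\ell_i}{1+\omega_i+\ell_i}. \tag{7}$$

The function $k_i$ is even, convex and zero at the origin, so $k_i\ge0$. Jensen's inequality gives $\psi_i\ge h_{\vartheta_i}$, so $k_i\le w$.

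*Step 2: a differential inequality.* Define

$$\Psi_w(x)=\max_{y\in K_B}\Big\{\langle x,y\rangle-\tfrac12\|y\|^2-\sum_ik_i(w,\langle u_i,y\rangle)\Big\}.$$

Taking $y=0$ shows that $\Psi_w\ge0$. By (5), $\Psi_w\to\phi_B$ uniformly as $w\to0$. The maximizer is unique, and it lies in the interior of $K_B$ because $k_i'$ is infinite at the endpoints. The implicit function theorem shows that $\Psi$ is smooth for $w>0$, with

$$\nabla^2\Psi_w=\Big(N_w+\sum_i\ell_iu_iu_i^T\Big)^{-1},\qquad \partial_w\Psi_w=-\sum_i\partial_wk_i .$$

The right sides are evaluated at the maximizer, and both are bounded.

Let $v_i=\sqrt{\ell_i}\,N_w^{-1/2}u_i$. Since $N_w\succeq I+\omega_iu_iu_i^T$, we have $\|v_i\|^2\le\ell_i/(1+\omega_i)$. For any $Y\succeq I$, the Sherman–Morrison formula gives

$$\mathrm{tr}\,Y^{-1}-\mathrm{tr}\,(Y+vv^T)^{-1}=\frac{v^TY^{-2}v}{1+v^TY^{-1}v}\le\frac{v^TY^{-1}v}{1+v^TY^{-1}v}\le\frac{\|v\|^2}{1+\|v\|^2}.$$

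Add the matrices $v_iv_i^T$ one at a time and use (7). This shows that the positive semidefinite matrix

$$Q=I-\Big(I+\sum_iv_iv_i^T\Big)^{-1}=I-N_w^{1/2}\,\nabla^2\Psi_w\,N_w^{1/2}$$

has trace at most $-\partial_w\Psi_w$. Consequently, if $0\preceq P\preceq I$ and $S=2N_w^{1/2}PN_w^{1/2}$, then

$$\tfrac12\mathrm{tr}(S\,\nabla^2\Psi_w)=\mathrm{tr}P-\mathrm{tr}(PQ)\ge\mathrm{tr}P+\partial_w\Psi_w. \tag{8}$$

*Step 3: interpolation.* Call a continuous family $0\preceq P_w\preceq I$ on $[0,\frac12]$ a *schedule*, and put $S_w=2N_w^{1/2}P_wN_w^{1/2}$. For $\Sigma'\succeq0$, let

$$V(\Sigma')=\sup\Big\{\int_0^{1/2}\mathrm{tr}P_w\,dw\ :\ \int_0^{1/2}S_w\,dw\preceq\Sigma'\Big\}.$$

Take a schedule that is feasible for $\Sigma$. Let $X_w$ be a centered Gaussian vector with covariance $\Sigma-\int_0^wS_t\,dt$. By the heat equation and (8),

$$\frac d{dw}\,\mathbb E\,\Psi_w(X_w)=\mathbb E\Big[\partial_w\Psi_w-\tfrac12\mathrm{tr}(S_w\nabla^2\Psi_w)\Big](X_w)\le-\mathrm{tr}P_w .$$

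Integrating, and using $\Psi_{1/2}\ge0$, gives $\mathbb E\,\phi_B(\Sigma^{1/2}g)\ge V(\Sigma)$.

*Step 4: duality.* The function $V$ is finite, concave and nondecreasing. At the interior point $\Sigma$, it therefore has a supergradient $Z/2$ with $Z\succeq0$. For any schedule, the supergradient inequality at $\Sigma'=\int_0^{1/2}S_w\,dw$ gives

$$V(\Sigma)\ge\tfrac12\mathrm{tr}(Z\Sigma)+\int_0^{1/2}\mathrm{tr}\big[P_w(I-N_w^{1/2}ZN_w^{1/2})\big]\,dw .$$

Take $P_w=\chi_j(I-N_w^{1/2}ZN_w^{1/2})$ with $\chi_j(t)=\min\{1,jt_+\}$, and let $j\to\infty$. The integrand increases to the sum of the positive eigenvalues of $I-N_w^{1/2}ZN_w^{1/2}$.

That matrix has the same eigenvalues as $I-Z^{1/2}N_wZ^{1/2}$. So the limit is at least $\sum_{a:\,w_a>w}(1-y_a^TN_wy_a)$. Integrate over $w$, using $\int_0^{w_a}\omega_i\,dw=J(w_a\|b_i\|^2)/\|b_i\|^2$. □

*Theorem 4:*

PROOF. Delete any zero atoms. The component of $g$ orthogonal to the atoms contributes exactly $d-k$ to $2\,\mathbb E\,\phi_B(g)$, so we may assume $k=d$. Put

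$$f=\frac{1-\zeta+\tau\alpha}2,\qquad \lambda=\frac{\tau^3\alpha}2 .$$

Then $f\le\frac12$ because $\tau\le\tau_*$. We must show that $\mathbb E\,\phi_B(g)+\lambda\|B\|_F^2\ge df$. Write Lemma 4(b) as $J(t)\le\kappa t^{2+\nu}$.

*Reduction to scalars.* Take $Z$ from Lemma 5 with $\Sigma=I$. Take a singular value decomposition $Z^{1/2}B=\sum_{a=1}^d\varsigma_ae_av_a^T$, with orthonormal systems $(e_a)$ and $(v_a)$. Define

$$z_a=\|y_a\|^2,\quad \mu_a=\|Bv_a\|^2,\quad \bar\mu_a=\sum_iv_{ai}^2\|b_i\|^2,\quad m_a=\frac{\mu_a+\nu\bar\mu_a}{1+\nu}.$$

By orthonormality, both $\sum_a\mu_a$ and $\sum_a\bar\mu_a$ are at most $\|B\|_F^2$. Hence $\sum_am_a\le\|B\|_F^2$.

We have $\langle y_a,b_i\rangle=\varsigma_av_{ai}$ and $\varsigma_a^2=\langle y_a,Bv_a\rangle^2\le z_a\mu_a$. Since $0\le\nu\le1$, Jensen's inequality and the weighted AM–GM inequality give

$$\sum_i\langle y_a,b_i\rangle^2\frac{J(w\|b_i\|^2)}{\|b_i\|^4}\le z_a\kappa w^{2+\nu}\mu_a\bar\mu_a^{\nu}\le z_a\kappa w^{2+\nu}m_a^{1+\nu}.$$

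Choose $w_a\in(0,\frac12]$ to solve

$$\kappa w_a^{2+\nu}m_a^{1+\nu}=\tfrac12-w_a. \tag{9}$$

As $\mathrm{tr}Z=\sum_az_a$, all terms containing $z_a$ cancel in Lemma 5. This leaves $\mathbb E\,\phi_B(g)\ge\sum_aw_a$. It now suffices to prove that $w_a+\lambda m_a\ge f$ for each $a$.

*The scalar inequality.* For $0<w<f$, let

$$\Gamma(w)=\log\frac{\kappa w^{2+\nu}\big((f-w)/\lambda\big)^{1+\nu}}{\frac12-w}.$$

Because $f\le\frac12$,

$$\Gamma''(w)=-\frac{2+\nu}{w^2}-\frac{1+\nu}{(f-w)^2}+\frac1{(\frac12-w)^2}<0 .$$

At $w_0=(1-\zeta)/2$, we have $(f-w_0)/\lambda=\tau^{-2}$ and $w_0\tau^{-2}=t_0$. The numerator in $\Gamma$ is then $\zeta/2=\frac12-w_0$, so $\Gamma(w_0)=0$.

Next, substitute $2+\nu=p(1-\zeta)/(\zeta(1-p))$ and $1+\nu=\tau\alpha/(\zeta(1-p))$ to get

$$\tfrac12\Gamma'(w_0)=\frac{2+\nu}{1-\zeta}-\frac{1+\nu}{\tau\alpha}+\frac1\zeta=\frac{p-1+(1-p)}{\zeta(1-p)}=0 .$$

Hence $\Gamma\le0$ on $(0,f)$. If $w_a+\lambda m_a<f$, then (9) would give $\Gamma(w_a)>0$, a contradiction.

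Finally, (6) gives $2\,\mathbb E\,\phi_{I/\tau}(g)=d(1-\zeta)$, which is the case of equality. □

*Lemma 3:*

PROOF. We first show that, for all $\tau\in(0,\infty]$,

$$\frac{1-\zeta}2+\frac{(1-\zeta)^2}{4\tau^2}\le\frac2\pi. \tag{10}$$

If $\tau^2\ge2$, the left side is at most $5/8<2/\pi$. Otherwise put $u=(1-\zeta)/(2\tau)=\tau^{-1}\int_0^\tau\alpha$. Since $\alpha(0)=c$, $\alpha'(0)=-1$ and $\alpha''\le c$, we have $u+\tau/2\le c(1+\tau^2/6)$. The left side of (10) is then

$$(u+\tau/2)^2-\frac{\tau^2}4\le c^2+\tau^2\Big(\frac{7c^2}{18}-\frac14\Big)\le c^2,$$

because $9\pi>28$.

Apply Lemma 5 with $\Sigma=C^2$ and an eigenbasis $(e_a)$ of $Z$, with eigenvalues $z_a$. Put $s_a=e_a^T\Sigma e_a$ and $m_a=\|B^Te_a\|^2$, so that $\sum_am_a=\|B\|_F^2$. By Lemma 4(a),

$$\mathbb E\,\phi_B(Cg)\ge\sum_aw_a+\sum_az_a\Big(\frac{s_a}2-w_a-\frac\pi4m_aw_a^2\Big).$$

Choose $\tau_a=4/(\pi\sqrt{s_am_a})$ and

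$$w_a=\frac\pi8s_a(1-\zeta(\tau_a))=\sqrt{s_a/m_a}\;\alpha(\tau_a)+\frac\pi8s_a\rho(\tau_a).$$

When $m_a=0$, take $\tau_a=\infty$ and read the term containing $\alpha$ as zero. By (10), the coefficient of each $z_a$ is nonnegative. Hence $\mathbb E\,\phi_B(Cg)\ge\sum_aw_a$.

For $\lambda>0$, the AM–GM inequality gives $w_a+\lambda m_a/2\ge f_\lambda(s_a)$, where

$$f_\lambda(s)=\min_{\tau\in[0,\infty]}\Big\{\tfrac32\big(\lambda s\,\alpha(\tau)^2\big)^{1/3}+\frac\pi8s\rho(\tau)\Big\}.$$

This function is concave. The vector $(s_a)$ is the image of $(\sigma_a^2)$ under a doubly stochastic matrix. Therefore

$$\mathbb E\,\phi_B(Cg)+\frac\lambda2\|B\|_F^2\ge\sum_af_\lambda(\sigma_a^2).$$

Definition 2 implies that, for $t>0$,

$$\mathbb E\,\phi_{tB}(Cg)\le\frac1t+\frac{R(B)}2. \tag{11}$$

Apply the preceding bound to $tB$ and minimize over $t$. For every $\lambda>0$, this gives

$$\tfrac32\lambda^{1/3}\|B\|_F^{2/3}+\frac\pi8\cdot\frac{4R(B)}\pi\ge\sum_af_\lambda(\sigma_a^2).$$

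Let $U_a\subset\mathbb R^2$ be the compact set of points $\big((\sigma_a\alpha(\tau))^{2/3},\,\sigma_a^2\rho(\tau)\big)$ with $\tau\in[0,\infty]$. By convex separation, the last inequality implies that $(\|B\|_F^{2/3},\,4R(B)/\pi)$ is coordinatewise at least some point of $\mathrm{conv}(\sum_aU_a)$.

The Shapley–Folkman lemma [16] writes this point as a sum of points of the sets $\mathrm{conv}(U_a)$, all but at most two of which lie in $U_a$ itself. Give the exceptional indices the threshold 0. This does not increase the second coordinate, and it increases the first by at most 2. Hence $F(4R(B)/\pi)\le\|B\|_F^{2/3}+2$. □

*Theorem 1:*

PROOF. Let $C=I$, and let $B'$ have rank $k$. Apply Theorem 4 to $tB'$, use (11), and minimize over $t$. Since $1-\zeta+\tau\alpha=\rho+3\tau\alpha$, we obtain, for $0<\tau\le\tau_*$,

$$\frac{\|B'\|_F^{2/3}}d\ge\alpha^{2/3}\Big(1+\frac{\rho-R(B')/d+(1-k/d)(\zeta-\tau\alpha)}{3\tau\alpha}\Big). \tag{12}$$

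For the lower bounds, fix $K$ larger than the claimed constant. Only decompositions of cost at most $Kd^3$ need to be considered. For each feasible one, Lemma 2 supplies $B'$ with $k\le r$ and $R(B')/d\le(\sqrt\delta+3\eta)^2$. Insert this in (12), choose $\tau$ as follows, and let $\eta\to0$.

- If $0<\delta\le\delta_*$, take $\rho(\tau)=\delta$. This gives the lower bound in (a), and also (b).
- If $\delta=0$, take an arbitrarily small fixed $\tau>0$.
- If $\delta>\delta_*$, take $\tau=\tau_*$. There $3\tau\alpha=1-\delta_*$, so the right side of (12) becomes $H(\delta)^{1/3}$.

For the upper bound, Lemma 1(b) reduces the claim to $F(\delta d)\le dH(\delta)^{1/3}+1$. If $\delta\le\delta_*$, use the common threshold with $\rho(\tau)=\delta$. Otherwise use $\tau_*$ on $\lceil d(1-\delta)/(1-\delta_*)\rceil$ rows and $\infty$ on the rest. □

*Theorem 2:*

PROOF. The upper bound is Lemma 1(b). For the lower bound, note that $F\le d$ and that $F(R)=0$ for $R\ge d$. So we may assume that the cost is at most $d^3$ and that $\gamma^2\le nd$.

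For $\eta<1$, Lemma 2 gives $B'$ with $R(B')\le\gamma^2/n+15\eta d$. Lemmas 3 and 1(a) then yield

$$\mathrm{cost}(B,L)^{1/3}\ge F\Big(\frac{4\gamma^2}{\pi n}\Big)-(20\eta)^{1/3}d-2 .$$

Let $\eta\to0$. □

*Theorem 3:*

PROOF. The ratio $\alpha(\tau)/\tau$ is strictly decreasing, so $\tau$ is unique and $\tau\le\tau_*$. In units of $2d^3/\epsilon^2$, the largest error over $\|x\|_2\le X$ is

$$\frac{\mathrm{cost}(B,L)}{d^3}+\frac\Lambda n\,\|W-BL\|_{\mathrm{op}}^2. \tag{13}$$

In the same units, the claimed optimum is $\Lambda(1-p)$, which equals $\alpha^2+\Lambda\rho$ by (3).

Put $\delta=\|W-BL\|_F^2/(nd)$. The residual has $d$ rows, so the second term of (13) is at least $\Lambda\delta$. For the lower bound we may therefore assume that $\delta\le1$ and that the cost is at most $\Lambda d^3$.

Take $B'$ from Lemma 2 with $\eta<1$. Cube (12), using $(1+u)_+^3\ge1+3u$ and $\alpha/\tau=\Lambda$, to get

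$$\frac{\mathrm{cost}(B,L)}{d^3}\ge\alpha^2+\Lambda\Big(\rho-\frac{R(B')}d\Big)\ge\alpha^2+\Lambda(\rho-\delta-15\eta).$$

Hence (13) is at least $\alpha^2+\Lambda\rho-o(1)$.

Conversely, run Algorithm 1 with the common threshold $\tau$. By the proof of Lemma 1(b), its cost is at most $(\alpha^2+o(1))d^3$ with high probability. The entries of its residual are independent and bounded, with mean zero and variance $\rho$. Such a $d\times n$ matrix has operator norm at most $\sqrt{n\rho}+O(\sqrt d)$ with high probability [20, Theorem 5.39]. Condition (2) with $r\ge d$ gives $d=o(n)$. So (13) is at most $\alpha^2+\Lambda\rho+o(1)$. □
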